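# Minimax Regret of Ordinal Optimisation with Uniform Sampling in Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal Bayesian optimisation (Picheny, Vakili and Artemev, 2019) uses only the ranks of its inputs and outputs: it selects a cell of the domain and evaluates a random point in it. We determine, up to logarithmic factors, the best worst-case regret that any such rule can achieve in the original space. We assume uniform sampling within cells, an initial design of fixed size, and a bounded objective on $[0,1]^d$ satisfying a Hölder condition of order $\nu$ at a minimiser. With the exhaustive decomposition, and with tree search when $d=1$, the minimax cumulative regret under Gaussian noise is $N^{1/(1+t)}$, where $2d(2^t-1)=\nu(1-t)$. Without noise, the minimax simple regret is $N^{-\log_2(1+\nu/(2d))}$. Both rates are polynomially worse than the classical ones, and both lower bounds hold within the unit ball of the Matérn-$\nu$ space. With tree search and $d\ge2$, in contrast, an ordinal rule attains the classical rates.

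## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb X} g(x),\qquad \mathbb X=[0,1]^d,$$
where each evaluation returns $y_n=g(x_n)+\varepsilon_n$, with independent $\mathcal N(0,\sigma^2)$ errors.

Picheny, Vakili and Artemev (2019) proposed to solve it without using the metric of the inputs or of the outputs. Their Gaussian process (GP) model is fitted to ranks. Their acquisition rules therefore select only a cell delimited by earlier points, and the next point is drawn at random in that cell. They maintain the cells in one of two ways, an *exhaustive* decomposition or a cheaper *tree search*. Their regret analysis takes place in a latent space. They leave open what can be guaranteed for $g$ itself under a Lipschitz-type assumption, and they note in one experiment that the method may explore less globally than standard Bayesian optimisation.

We answer this question for all rules of this kind, whatever their model or acquisition function, when the point is uniform in the cell. For smoothness $\nu$, the classical cumulative regret is $N^{(\nu+d)/(2\nu+d)}$ and the classical noise-free simple regret is $N^{-\nu/d}$. Under Assumption 1 below, and up to logarithmic factors, we prove the following.

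- With the exhaustive decomposition and an initial design of fixed size, the minimax rates become $N^{1/(1+t)}$ and $N^{-s}$, where
$$2d(2^t-1)=\nu(1-t),\qquad s=\log_2\Big(1+\frac{\nu}{2d}\Big).\tag{1}$$
For Lipschitz functions of one variable, $N^{2/3}$ becomes $N^{0.721\ldots}$ and $N^{-1}$ becomes $N^{-0.584\ldots}$.
- With that decomposition, an initial design of about $N^{1/(2\nu+d)}$ points is necessary and sufficient to recover the classical cumulative rate.
- With tree search and $d\ge2$, an ordinal rule attains both classical rates from a design of fixed size.

The cause of the loss is that, in the exhaustive decomposition, the choice of cell fixes the ranks of the new point. Input ranks then say nothing about lengths. Isolating a location at scale $r$ takes about $2\ln(1/r)$ uniform splits per coordinate. A rule that cannot tell long intervals from short ones must treat all $r^{-2d\ln2}$ cells of that depth alike, although $r^{-d}$ cubes would cover the domain. Large deviations of the depth lead to (1). Tree search with $d\ge2$ splits the same interval independently in different cells, which averages out the irregularities.

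The classical cumulative rate is due to Kleinberg (2004) and Bubeck et al. (2011) for Hölder and Lipschitz classes. For Matérn spaces, the lower bounds are due to Scarlett et al. (2017) with noise and Bull (2011) without. The noisy bound has order $\sqrt{N\gamma_N}$, where $\gamma_N$ is the maximal information gain (Janz et al., 2026; Ma and Scarlett, 2026). We know of no larger lower bound for ordinal rules. Methods that use only the ranks of outputs, such as that of Munos (2011), rely on a partition of known geometry. The guarantees of Ketabati Augustinsson and Bridges (2026) for learned input warpings use numerical inputs.

Several of our tools are borrowed. The two-level hard functions follow Locatelli and Carpentier (2018) and Hadiji (2019), who study unknown smoothness. Unequal regret guarantees across arms were studied by Lattimore (2015). We obtain them from Exp3 (Auer et al., 2002) with the weighted entropy of Bubeck et al. (2017). Products of uniform variables are a standard tool for random search trees (Devroye, 1986). The closest statistical analogue is the work of Arlot and Genuer (2014) on the bias of randomly split regression trees and its reduction in forests. The analysis of tree search uses the arcsine chain of Diaconis and Freedman (1999) and a moment argument of Kahane and Peyrière (1976).

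## 2 Model

### 2.1 Definitions and main hypothesis

**Marks and cells.** The initial design consists of the corners $(0,\dots,0)$ and $(1,\dots,1)$ and at most $k-1$ other points, chosen independently of $g$ and of the noise. A *mark* in coordinate $i$ is the $i$-th coordinate of an evaluated point. A *gap* is the closed interval between two consecutive marks. The initial cells are the products of gaps.

In each of $N$ further rounds, the rule names a current cell and $x_n$ is drawn uniformly in it. In the *exhaustive* decomposition, the cells are always all products of current gaps. In *tree search*, only the named cell is divided, into $2^d$ sub-cells with common corner $x_n$. The two coincide when $d=1$.

**Ordinal rules.** A rule is *ordinal* if its choices depend only on private randomness, the coordinatewise ranks of the evaluated points, and the ranks of the outputs. It may know $N$, $k$, $\nu$ and $d$. This covers the cell-based confidence bound and Thompson sampling rules of Picheny et al. Our lower bounds hold for the larger class of *input-ordinal* rules, which also see the numerical outputs and the coordinates of the initial design.

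**Regret.** With $g^*=\min g$, let
$$R_N(g)=\mathbb E\sum_{n=1}^N\big(g(x_n)-g^*\big),\qquad S_N(g)=\mathbb E\Big[\min_{x\text{ evaluated}}g(x)\Big]-g^*.$$
We write $\|\cdot\|$ for the maximum norm and fix $\nu,L>0$.

**Assumption 1.** *The function $g$ is measurable, $|g|\le1$, and $g$ has a minimiser $x^*$ such that, with $\partial=\{i:x_i^*\in\{0,1\}\}$,*
$$g(x)-g^*\le L\|x-x^*\|^\nu+L\sum_{i\in\partial}|x_i-x_i^*|\qquad\text{for all }x\in\mathbb X.$$

Call this class $\mathcal G_\nu$. Its members may be discontinuous away from $x^*$. The second term allows a nonzero slope at a boundary minimiser.

Let $\mathcal H_\nu$ be the unit ball of the reproducing kernel Hilbert space of a Matérn-$\nu$ kernel with unit variance. This space consists of the restrictions of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10). It embeds in the Hölder space $C^\nu$ for non-integer $\nu$. Taylor's formula thus gives $\mathcal H_\nu\subset\mathcal G_\nu$ for $\nu\in(0,2)\setminus\{1\}$ and $L$ large enough.

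Throughout, $N$ is large and $\tilde O$ hides powers of $\log N$. Positive constants $c,C$ may depend on $\nu,d,L,\sigma$ and the kernel, and on $k$ only where $k$ is said to be fixed.

### 2.2 Splitting trees

For the exhaustive decomposition, all marks can be drawn in advance. Attach an infinite binary tree to each initial gap. Every node is an interval carrying a mark, which splits it into its two children. The relative positions of the marks are independent and uniform. A current cell is a $d$-tuple of unused nodes, and $x_n$ is the tuple of their marks.

We use the following fact for both decompositions. Let a fixed $x$ lie inside an interval, at distances $\alpha,\beta>0$ from its ends. After a uniform split, its distances to the ends of the piece containing it satisfy
$$\alpha'\beta'=U\alpha\beta,\qquad U\text{ uniform on }[0,1].\tag{2}$$
Indeed, on whichever side of $x$ the mark falls, the distance on that side is multiplied by a uniform variable. The law of $U$ does not depend on the interval, so the multipliers of different splits are independent.

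## 3 Ordinal optimisation

The rules that attain our upper bounds first create marks without looking at the outputs. They then run a bandit algorithm on a list of *targets*, which are points all of whose coordinates are marks. Ranks suffice to decide whether a cell contains a target. Below, $J=\lceil C\log N\rceil$ for a large constant depending on $\nu$ and $d$.

### 3.1 Optimising over a list of targets

> **Algorithm 1.** Input: a list $\mathcal A$ of targets, weights $w_a\in[1,N]$ with minimum $1$, and a parameter $B\ge\sqrt N$.
>
> 1. For each $a\in\mathcal A$, start from a cell containing $a$. Repeat $J$ times: evaluate in the cell, and move to a new sub-cell containing $a$. Call the last cell $\Omega_a$.
> 2. Let $\tau$ be the median of $y_1,y_2,y_3$. Set $\eta_a=B/(Nw_a)$, and let $q$ be the probability vector with $q_a\propto w_a^{-2}$.
> 3. In each remaining round, draw $A\sim q$, name any cell inside $\Omega_A$, and observe $\ell=\mathbf 1\{y>\tau\}$. Set $\hat\ell_a=\ell\,\mathbf 1\{a=A\}/q_a$. Replace $q_a$ by $q_a\exp(-\eta_a(\hat\ell_a-\phi))$, where the scalar $\phi$ makes the new vector sum to one.

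The outputs enter only through comparisons, so the rule is ordinal.

### 3.2 Targets for the exhaustive decomposition

Give level $0$ to the marks of the design, and level $j+1$ to the mark of a node of depth $j$. Each coordinate has at most $2k2^j$ marks of level $j$. For an integer $M$, create all marks of level at most $M$. Treating the coordinates in parallel, this takes at most $k2^M$ rounds.

Let $|a|$ be the sum of the levels of the coordinates of $a$. We list the targets with $|a|\le M$ and set $w_a=k^d2^{|a|}$, except that one weight is lowered to $1$. Summing over the possible vectors of levels gives
$$|\mathcal A|\le(2M+2)^dk^d2^M,\qquad \sum_a1/w_a\le1+(2M+2)^d.\tag{3}$$

### 3.3 Targets for tree search

In each initial cell, grow the complete $2^d$-ary tree to a depth $m$. From each leaf, make a *descent* of $J$ steps: evaluate in the current cell, then move to one of its $2^d$ sub-cells, chosen with equal probabilities. We list all targets formed from the resulting marks and set $w_a=|\mathcal A|$, except that one weight is lowered to $1$.

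## 4 Analysis

Put $\theta(u)=2(2^u-1)$. The exponents in (1) satisfy $d\theta(t)=\nu(1-t)$ and $d\theta(s)=\nu$. Since $\theta(u)>u$ for $u>0$,
$$\frac1{1+t}>\frac{\nu+d}{2\nu+d},\qquad s<\frac\nu d.$$

We allow any design size $1\le k\le N^{1/(2\nu+d)}$. Let $\kappa=\nu(1-t)-dt>0$ and
$$\rho=(Nk^{-\kappa})^{1/(1+t)},\qquad \zeta=k^{-\nu}(k^d/N)^s.$$
Over this range of $k$, the quantity $\rho$ decreases from $N^{1/(1+t)}$ to the classical rate $\rho_*=N^{(\nu+d)/(2\nu+d)}$. In particular,
$$k^{\nu+d}\le\rho,\qquad Nk^d\le\rho^2.\tag{4}$$
We also set $\delta=N^{-1-\nu}$, which is smaller than each of $\rho/N$, $\zeta$ and $N^{-\nu/d}$.

### 4.1 Lower bounds for the exhaustive decomposition

The first lemma hides a well of depth $2\Delta$ in one of $K$ cells that look identical to the rule. The hiding succeeds with probability of order $p$.

**Lemma 1.** *For an integer $m\ge3$, a real $\lambda>0$ and a small constant $c_0$, let*
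$$K=(k2^m)^d,\qquad\Delta=c_0(e^{-\lambda}/k)^\nu,\qquad p=\Pr[\mathrm{Poisson}(2\lambda)\ge m]^d.$$
*For every input-ordinal rule with the exhaustive decomposition, each of the following holds for some $g\in\mathcal G_\nu\cap\mathcal H_\nu$.*

*(a) If $\sigma>0$, then $R_N(g)\ge c\min(K/\Delta,\;pN\Delta)$.*

*(b) If $\sigma=0$ and $K\ge2N$, then $S_N(g)\ge cp\Delta$.*

*(c) If $\sigma^2K\ge16N\Delta^2$, then the realised cumulative regret is at least $N\Delta/2$ with probability at least $cp$.*

*Proof.* See Appendix A.1.

**Theorem 1.** *Let $\nu>0$, $d\ge1$ and $1\le k\le N^{1/(2\nu+d)}$. For every initial design and every input-ordinal rule with the exhaustive decomposition, each of the following holds for some $g\in\mathcal G_\nu\cap\mathcal H_\nu$.*

*(a) If $\sigma>0$, then $R_N(g)\ge c\rho\,(\log N)^{-d/2}$.*

*(b) If $\sigma=0$, then $S_N(g)\ge c\zeta\,(\log N)^{-d/2}$.*

*(c) If $\sigma>0$ and $k$ is fixed, then with probability at least $c$ the realised cumulative regret is at least $cN^{(\nu+d')/(2\nu+d')}$, where $d'=2d\ln2$.*

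Part (c) shows that a polynomial loss is not confined to rare events.

*Proof.* For $u>0$, take $2\lambda=m2^{-u}$, so that $m-2\lambda=\lambda\theta(u)$. From $m!\le e\,m^{m+1/2}e^{-m}$,
$$\Pr[\mathrm{Poisson}(2\lambda)=m]\ge\frac{2^{-um}e^{\lambda\theta(u)}}{e\sqrt m}.$$
In terms of $K$ and $\Delta$, this gives
$$p\ge c\,m^{-d/2}(k^d/K)^u(k^\nu\Delta)^{-d\theta(u)/\nu}.\tag{5}$$

(a) With $u=t$, inequality (5) gives
$$pN\Delta\ge c\,m^{-d/2}Nk^{-\kappa}(K/\Delta)^{-t}=c\,m^{-d/2}\rho^{1+t}(K/\Delta)^{-t}.$$
The ratio $K/\Delta$ grows geometrically in $m$. At $m=3$ it is at most $Ck^{\nu+d}\le C\rho$, by (4). The least $m\ge3$ with $K/\Delta\ge\rho$ therefore has $K/\Delta\le C\rho$ and $m\le C\log N$. Apply Lemma 1(a).

(b) With $u=s$, inequality (5) gives $p\Delta\ge c\,m^{-d/2}k^{-\nu}(k^d/K)^s$. The least $m\ge3$ with $K\ge2N$ has $K\le CN$. Apply Lemma 1(b).

(c) Take $2\lambda=m$. Then $p\ge c$ by the central limit theorem, and $K\asymp\Delta^{-d'/\nu}$. The least $m\ge3$ with $\sigma^2K\ge16N\Delta^2$ has $\Delta\asymp N^{-\nu/(2\nu+d')}$. Apply Lemma 1(c). ∎

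**Remark.** A polynomial loss also occurs for other sampling laws. Suppose the relative positions $U$ of the marks are independent, with any positive density on $(0,1)$ symmetric about $1/2$. Appendix A.1 then applies with $p^{1/d}$ equal to the left side of (8). Let $H=\mathbb E[-2U\ln U]$ be the mean entropy of a split, so that $H<\ln2$. Taking $\lambda=mH$ gives $p\ge c$ by the central limit theorem, and part (c) follows with $d'=d\ln2/H>d$. The argument gives no loss for exact bisection, where $H=\ln 2$.

### 4.2 Matching upper bounds

Call a target $a$ *admissible* if $a_i=x_i^*$ for all $i\in\partial$. Let $e(a)=\|a-x^*\|^\nu$ if $a$ is admissible, and $e(a)=1$ otherwise. Lemma 2 reduces the regret to the existence of a target with small error and small weight. Lemma 3 bounds the level needed to find one.

**Lemma 2.** *Consider either decomposition. Suppose that the targets and weights are chosen without looking at the outputs, and that $\sum_a1/w_a\le W$. Suppose that creating the targets and running Step 1 takes at most $N_1\le N$ rounds. Then for all $g\in\mathcal G_\nu$, Algorithm 1 has $S_N(g)\le C(\delta+\mathbb E\min_ae(a))$ and, if $\sigma>0$,*
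$$R_N(g)\le C\Big(N_1+BW+N\log N\;\mathbb E\min_a\big[e(a)+w_a/B\big]\Big).$$

*Proof.* See Appendix A.2.

**Lemma 3.** *Condition on a design whose gaps all have length at most $h$. In the infinite splitting trees, let $D(r)$ be the least $|a|$ among admissible targets within distance $r$ of $x^*$. Then $D(h)=0$, and for $u>0$ and $0<r\le h$,*
$$\mathbb E\,2^{uD(r)}\le2^{ud}(h/r)^{d\theta(u)}.$$

*Proof.* See Appendix A.3.

**Theorem 2.** *Let $1\le k\le N^{1/(2\nu+d)}$. Suppose that $k$ is fixed, or that the design consists of the corners and $k-1$ independent uniform points. With the exhaustive decomposition, there are ordinal rules such that, uniformly over $g\in\mathcal G_\nu$,*
$$R_N(g)=\tilde O(\rho)\ \text{ if }\sigma>0,\qquad S_N(g)=\tilde O(\zeta)\ \text{ if }\sigma=0.$$

*Proof.* Let $h=C(\log N)/k$. If $h\ge1$, as happens for fixed $k$, all gaps have length at most $h$. Otherwise this fails with probability at most $dk(1-h)^{k-1}\le\delta$. We may therefore condition on a design to which Lemma 3 applies. We use the targets of Section 3.2.

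For cumulative regret, take $B=\rho$ and the largest $M$ with $k^d2^M\le\rho$. By (3), $W=\tilde O(1)$ and $N_1=\tilde O(\rho)$. Let $Y=\min_a[e(a)+w_a/\rho]$ and $y_0=\min(1,h^\nu)$. Since $D(h)=0$, we have $Y\le y_0+k^d/\rho$.

Let $0<y\le y_0$. If $k^d2^{D(y^{1/\nu})}\le\rho y$, then a target attaining $D(y^{1/\nu})$ is on the list, and $Y\le2y$. Markov's inequality and Lemma 3 with $u=t$ give
$$\Pr[Y>2y]\le C\Big(\frac{k^d}{\rho y}\Big)^t\Big(\frac{h^\nu}y\Big)^{1-t}=\frac{\tilde O(k^{-\kappa}\rho^{-t})}{y}=\frac{\tilde O(\rho/N)}y.$$
Integrating over $y\in[\delta,y_0]$ and using (4),
$$\mathbb EY\le2\delta+k^d/\rho+\tilde O(\rho/N)=\tilde O(\rho/N).$$
Lemma 2 gives the first claim.

For simple regret, (3) allows us to choose $M$ with $N_1\le N$ and $N/(\log N)^C\le k^d2^M\le N$. Let $Y=\min_ae(a)\le y_0$. For $0<y\le y_0$, Lemma 3 with $u=s$ gives
$$\Pr[Y>y]\le\Pr[D(y^{1/\nu})>M]\le C2^{-sM}h^\nu/y=\tilde O(\zeta)/y.$$
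Integrate again and apply Lemma 2. ∎

### 4.3 Tree search

For $d\ge2$, tree search creates marks that are almost as evenly spread as a regular grid.

**Lemma 4.** *Let $d\ge2$, let $k$ be fixed, and let $1/N\le r\le1$. For a suitable depth $m$, the procedure of Section 3.3 takes $\tilde O(1/r)$ rounds. With probability at least $1-C\delta$, it leaves every point of $[0,1]$ within distance $r$ of a mark, in each coordinate.*

*Proof.* See Appendix A.4.

**Theorem 3.** *Let $d\ge2$ and let $k$ be fixed. With tree search, there are ordinal rules such that, uniformly over $g\in\mathcal G_\nu$,*
$$R_N(g)=\tilde O\big(N^{(\nu+d)/(2\nu+d)}\big)\ \text{ if }\sigma>0,\qquad S_N(g)=\tilde O(N^{-\nu/d})\ \text{ if }\sigma=0.$$

*Proof.* By Lemma 4, both $|\mathcal A|$ and $N_1$ are $\tilde O(r^{-d})$, and we may take $W=2$. Since $0$ and $1$ are marks, some target has $e(a)\le r^\nu$ with probability at least $1-C\delta$.

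For cumulative regret, take $r=N^{-1/(2\nu+d)}$ and $B=\rho_*=Nr^\nu$. Then $w_a/B=\tilde O(r^\nu)$, and Lemma 2 gives $R_N=\tilde O(\rho_*)$. For simple regret, take $r=N^{-1/d}(\log N)^C$ with $C$ large enough that $N_1\le N$, and apply Lemma 2. ∎

The exponents of Theorem 3 are optimal even for rules that see all inputs. This is the classical argument (Kleinberg, 2004; Scarlett et al., 2017), obtained by applying Step 4 of Appendix A.1 to $K\asymp r^{-d}$ fixed disjoint cubes that avoid the design.

## 5 Numerical values

The table evaluates (1) for Lipschitz functions of one variable and for $\nu=3/2$, the Matérn smoothness used in the experiments of Picheny et al. The design has fixed size.

| $\nu$ | $d$ | Cumulative, exhaustive | Cumulative, classical | Simple, exhaustive | Simple, classical |
|---|---|---|---|---|---|
| 1 | 1 | $N^{0.7214}$ | $N^{0.6667}$ | $N^{-0.5850}$ | $N^{-1}$ |
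| 3/2 | 1 | $N^{0.6769}$ | $N^{0.6250}$ | $N^{-0.8074}$ | $N^{-1.5}$ |
| 3/2 | 2 | $N^{0.7545}$ | $N^{0.7000}$ | $N^{-0.4594}$ | $N^{-0.75}$ |
| 3/2 | 4 | $N^{0.8324}$ | $N^{0.7857}$ | $N^{-0.2479}$ | $N^{-0.375}$ |

Tree search has the exhaustive rates when $d=1$ and the classical rates when $d\ge2$.

## 6 Concluding comments

With uniform sampling and a small initial design, no change of model or acquisition function can give the exhaustive decomposition the classical worst-case rates. This holds even for objectives that already lie in a Matérn space and need no warping. Tree search was introduced to save computation, but for $d\ge2$ it also permits polynomially smaller regret.

These results concern the original space and do not bear on the latent-space theorem of Picheny et al. Our upper bounds use Algorithm 1, and we do not know whether their GP-based rules attain them. On the Matérn ball, the lower bounds hold for every $\nu$, and we have matched them for $\nu\in(0,2)\setminus\{1\}$. Whether they are sharp on that ball for $\nu>2$ remains open.

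## Appendix A.1: Proof of Lemma 1

**Step 1: the functions.** Let $h=1/(8k)$ and $r=he^{-\lambda}/4$, so that $\Delta=c_0(32r)^\nu$. Fix smooth functions $\chi$ on $\mathbb R$ and $\psi$ on $\mathbb R^d$, with values in $[0,1]$, such that:

- $\chi=1$ on $[0,1/8]$ and $\chi=0$ on $[1/4,1]$;
- $\psi=1$ on $[-1/2,1/2]^d$ and $\psi=0$ outside $(-1,1)^d$.

Let $Q_z=z+(-r,r)^d$ and $\mathcal Z=\{z:Q_z\subset[1/4,1]\times[0,1]^{d-1}\}$. Write $x^{(1)}$ for the first coordinate of $x$. For $z\in\mathcal Z$, define
$$g_0(x)=-\Delta\chi(x^{(1)}),\qquad g_z(x)=g_0(x)-2\Delta\,\psi\big((x-z)/r\big).$$

By scaling, $\psi(\cdot/r)$ has $H^{\nu+d/2}$ norm at most $Cr^{-\nu}$. The function $g_z$ is minimal at $z$, and
$$g_z(x)-g_z(z)\le2\Delta\,\mathbf 1\{\|x-z\|>r/2\}\le2\Delta(2\|x-z\|/r)^\nu.$$
Similarly, $g_0(x)-g_0(x^*)\le\Delta(16\|x-x^*\|)^\nu$ for any $x^*$ with first coordinate $1/16$. For small $c_0$, all these functions therefore belong to $\mathcal G_\nu\cap\mathcal H_\nu$. Under $g_z$, every point outside $Q_z$ has regret at least $\Delta$.

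**Step 2: what the rule cannot see.** Condition on the design. If it has no first-coordinate mark in $[1/4,1/2]$, then one gap contains this interval. The mark of that gap falls in the interval with probability at least $1/4$. In this case, condition also on that event and on the value of the mark, and replace the gap by its two children. This costs a factor $4$ in the final bounds.

There is now a first-coordinate mark in $[1/4,1/2]$. Call *free* the gaps to its right and all gaps of the other coordinates. Let $\omega$ denote all marks in the trees of the free gaps.

The *transcript* consists of the rule's random seed, the addresses of the nodes it names, and the outputs. The addresses determine the input ranks, so the transcript contains everything the rule sees. The function $g_0$ depends only on the first coordinate and vanishes on the free gaps of that coordinate. Hence the law $P_0$ of the transcript under $g_0$, given $\omega$, does not depend on $\omega$.

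**Step 3: the hiding places.** Each coordinate has at most $k$ free gaps, of total length at least $1/2$. Those of length at least $h$ thus have total length at least $1/4$. For each such gap $I$, put $j=\lfloor\log_2(|I|/h)\rfloor$ and take its descendants of depth $m+j$. There are at least $2^m|I|/(2h)$ of them. This gives at least $k2^m$ nodes per coordinate, and we keep exactly $k2^m$. Their products are $K$ random boxes $\Omega_v$ with disjoint interiors and non-random addresses $v$.

Let $\Lambda_m$ be a product of $m$ independent uniform variables. The length of a kept node is distributed as $|I|\Lambda'_j\Lambda_m$, where $\Lambda'_j$ is an independent product of $j$ uniform variables. Since $\mathbb E[|I|\Lambda'_j]=|I|2^{-j}\ge h$, Jensen's inequality shows that the set $Z_v=\{z:Q_z\subset\Omega_v\}$ satisfies
$$\mu_v:=\mathbb E\,\mathrm{vol}(Z_v)\ge\big(\mathbb E(h\Lambda_m-2r)_+\big)^d.\tag{6}$$
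By the choice of $r$,
$$(h\Lambda_m-2r)_+\ge\tfrac h2\,\Lambda_m\mathbf 1\{\Lambda_m\ge e^{-\lambda}\}.\tag{7}$$
Weighting by $2^m\Lambda_m$ gives each factor the density $2u$, under which its negative logarithm is exponential with rate $2$. Therefore
$$2^m\,\mathbb E\big[\Lambda_m\mathbf 1\{\Lambda_m\ge e^{-\lambda}\}\big]=\Pr[\mathrm{Poisson}(2\lambda)\ge m].\tag{8}$$
Together, (6)–(8) give $K\mu_v\ge16^{-d}p$.

Define a probability law $\Pi$ as follows. Draw $v$ uniformly, then draw $(\omega,z)$ with density $\mathbf 1\{z\in Z_v(\omega)\}/\mu_v$ with respect to $\Pr(d\omega)\,dz$. For each $\omega$, the $Z_v$ are disjoint subsets of $\mathcal Z$. So for every $F\ge0$,
$$\int_{\mathcal Z}\mathbb E\,F(\omega,z)\,dz\ \ge\ \sum_v\mu_v\,\mathbb E_\Pi[F\mid v]\ \ge\ 16^{-d}p\;\mathbb E_\Pi F.\tag{9}$$

**Step 4: testing.** Let $T_v$ count the rounds in which the named cell lies in $\Omega_v$. This is a function of the transcript. The marks interior to a node are those of the node and of its descendants. Hence, for $z\in Z_v$, a point can be evaluated in $Q_z$ only in a round counted by $T_v$.

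Put $\bar T=\sum_v\mathbb E_0T_v\le N$. The regret on $g_0$ is at least $\Delta\bar T$. By Step 2, $\mathbb E_0T_v$ does not depend on $\omega$, so its mean under $\Pi$ is $\bar T/K$.

Suppose $\sigma>0$, and let $P_{z,\omega}$ be the law of the transcript under $g_z$ given $\omega$. Apply the chain rule for relative entropy given all marks, then average over the non-free marks by convexity. For $z\in Z_v$, this gives
$$\mathrm{KL}(P_0\,\|\,P_{z,\omega})\le2\Delta^2\,\mathbb E_0T_v/\sigma^2.$$
By the inequalities of Markov, Pinsker and Jensen,
$$\mathbb E_\Pi\,P_{z,\omega}(T_v\le N/2)\ge1-\frac2K-\sqrt{\frac{\Delta^2\bar T}{\sigma^2K}}.$$
Since $K\ge8$, the right side is at least $1/2$ whenever $\bar T\le\sigma^2K/(16\Delta^2)$. On the event $T_v\le N/2$, the realised regret on $g_z$ is at least $N\Delta/2$. So in this case (9) gives
$$\int_{\mathcal Z}\Pr[\text{realised regret on }g_z\ge N\Delta/2]\,dz\ge16^{-d}p/2.\tag{10}$$

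The hypothesis of (c) always puts us in this case. For (a), either (10) holds or the regret on $g_0$ exceeds $\sigma^2K/(16\Delta)$. Either way,
$$R_N(g_0)+\int_{\mathcal Z}R_N(g_z)\,dz\ge c\min(K/\Delta,\;pN\Delta).\tag{11}$$

For (b), run the rule on $g_0$ and $g_z$ with the same seed and marks. The runs coincide if $T_v=0$ in the first run. Under $\Pi$, this has probability at least $1-N/K\ge1/2$. No point is then evaluated in $Q_z$, so (9) gives
$$\int_{\mathcal Z}S_N(g_z)\,dz\ge16^{-d}p\Delta/2.\tag{12}$$

The functions do not depend on the variables conditioned on in Step 2. We may thus average (10)–(12) over these variables. Since $\mathrm{vol}(\mathcal Z)\le1$, each claim holds for some single function. ∎

## Appendix A.2: Proof of Lemma 2

Each repetition in Step 1 multiplies each side of the cell by at most $\max(U,1-U)$, where $U$ is a fresh uniform variable. This factor has mean $3/4$. Let $\delta'=\delta^{1/\min(\nu,1)}$. All sides of all $\Omega_a$ are then at most $\delta'$, except with probability $dN(3/4)^J/\delta'\le\delta$. On this event, Assumption 1 gives
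$$\sup_{\Omega_a}g-g^*\le C(e(a)+\delta)\quad\text{for all }a.\tag{13}$$
The last point evaluated for $a$ is a corner of $\Omega_a$, which proves the bound on $S_N$.

For $R_N$, condition on everything before Step 3 and fix a target $a$. Let $\mathbf e_a$ be the corresponding unit vector. Define the nonnegative divergence
$$\mathcal D(q',q)=\sum_i\eta_i^{-1}\big(q_i'\ln(q_i'/q_i)-q_i'+q_i\big).$$
In one round, let $\tilde q_i=q_ie^{-\eta_i\hat\ell_i}$ and let $q^+$ be the updated vector. Since $\ln(q^+_i/\tilde q_i)=\eta_i\phi$, we have
$$\mathcal D(\mathbf e_a,\tilde q)-\mathcal D(\mathbf e_a,q^+)=\mathcal D(q^+,\tilde q)\ge0.$$
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\sum_iq_i\hat\ell_i=\ell$, we obtain
$$\mathcal D(\mathbf e_a,q^+)-\mathcal D(\mathbf e_a,q)\le\hat\ell_a-\ell+\tfrac12\sum_i\eta_iq_i\hat\ell_i^2.$$
The last term has expectation at most $\frac12\sum_i\eta_i\le BW/(2N)$.

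Initially $N^{-3}\le q_i\le w_i^{-2}$, so $\mathcal D(\mathbf e_a,q)\le(N/B)(3w_a\ln N+W)$. Summing over the rounds of Step 3 and using $N/B\le B$ gives
$$\mathbb E\sum_n(\ell_n-\hat\ell_{n,a})\le3Nw_a(\ln N)/B+2BW.$$

Let $G(u)=\Phi((u-\tau)/\sigma)$, where $\Phi$ is the standard normal distribution function. Then $\mathbb E\ell_n=\mathbb E\,G(g(x_n))$ and $\mathbb E\hat\ell_{n,a}\le G(\sup_{\Omega_a}g)$. On $[-1,1]$, we have $c\,e^{-(|\tau|+1)^2/(2\sigma^2)}\le G'\le C$. The conditional regret of Step 3 is therefore at most
$$C\,e^{(|\tau|+1)^2/(2\sigma^2)}\min_a\Big\{N\big(\sup_{\Omega_a}g-g^*\big)+Nw_a(\ln N)/B+BW\Big\}.$$

Finally, $|\tau|\le1+\xi$, where $\xi$ is the median of $|\varepsilon_1|,|\varepsilon_2|,|\varepsilon_3|$. The cells $\Omega_a$ and the weights were built without the outputs, so they are independent of $\xi$. Since $\Pr[\xi>u]\le3e^{-u^2/\sigma^2}$, the expectation of $e^{(\xi+2)^2/(2\sigma^2)}$ is finite. Take expectations, use (13), and add $2N_1$ for the earlier rounds. ∎

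## Appendix A.3: Proof of Lemma 3

We have $D(r)=\sum_iD_i(r)$, where $D_i(r)$ is the least level of a suitable mark in coordinate $i$. Given the design, these variables are independent. If $x_i^*$ is a design mark, in particular if $i\in\partial$, then $D_i(r)=0$. The nearest design mark is always within distance $h$, so $D(h)=0$.

Otherwise, follow the nodes containing $x_i^*$. After $j$ splits, both ends of the node have level at most $j$. By (2), the nearer end is at distance at most
$$\sqrt{\alpha_j\beta_j}\le h\sqrt{U_1\cdots U_j}.$$
The variables $-\ln\sqrt{U_l}$ are independent and exponential with rate $2$. Hence $D_i(r)$ is stochastically dominated by $1+\mathrm{Poisson}(2\ln(h/r))$, and
$$\mathbb E\,2^{uD_i(r)}\le2^u\exp\big(2\ln(h/r)(2^u-1)\big)=2^u(h/r)^{\theta(u)}.$$
Multiplying over the coordinates proves the lemma. ∎

## Appendix A.4: Proof of Lemma 4

By a union bound, it suffices to treat one initial cell and one coordinate. Rescale the cell to $[0,1]^d$, which can only increase distances. Below, "side" means the side in the chosen coordinate.

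**Limits of descents.** If a descent were continued for ever, its sides would shrink to a point. The relative position $X$ of this point in the starting side is distributed as $UX'$ or $U+(1-U)X'$, with probability $1/2$ each. Here $U$ is uniform and $X'$ is an independent copy of $X$.

This equation has at most one solution on $[0,1]$, because the random map halves distances on average. The arcsine density $1/(\pi\sqrt{x(1-x)})$ solves it. Indeed, $UX'$ then has density $\frac2\pi\sqrt{(1-x)/x}$, and averaging this with its mirror image returns the arcsine density.

Fix $x\in(0,1)$ and put $b=2^{d-1}\ge2$. Almost surely, exactly $b^m$ leaves $\Omega$ of the complete tree have a side containing $x$. Given the tree, the limits of the descents are independent. By (2), the sum of their densities at $x$ is
$$\sum_\Omega\frac1{\pi\sqrt{\alpha_\Omega\beta_\Omega}}=\frac{2^{dm}\,V_m(x)}{\pi\sqrt{x(1-x)}}\ge\frac2\pi\,2^{dm}V_m(x),\qquad V_m(x)=b^{-m}\sum_\Omega\prod\frac1{2\sqrt U}.\tag{14}$$
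The product runs over the $m$ ancestors of $\Omega$, and the multipliers $U$ of distinct cells are independent and uniform. The law of $V_m$ does not depend on $x$. We have $V_0=1$, $\mathbb EV_m=1$ and
$$V_{m+1}\overset{d}{=}\frac1{2\sqrt U}\cdot\frac1b\sum_{i=1}^bV_m^{(i)},$$
where the $V_m^{(i)}$ are independent copies of $V_m$, independent of $U$.

**A moment bound.** For independent nonnegative $X_i$,
$$\Big(\sum_iX_i\Big)^{5/4}\le\sum_iX_i^{5/4}+\sum_iX_i\Big(\sum_{l\ne i}X_l\Big)^{1/4}.$$
By independence and Jensen's inequality, the last sum has mean at most $(\sum_i\mathbb EX_i)^{5/4}$. Since $\mathbb E(2\sqrt U)^{-5/4}=\frac83\,2^{-5/4}$ and $b\ge2$,
$$\mathbb EV_{m+1}^{5/4}\le\tfrac83\,2^{-5/4}\big(b^{-1/4}\,\mathbb EV_m^{5/4}+1\big)\le\tfrac{2\sqrt2}3\,\mathbb EV_m^{5/4}+2.$$
As $2\sqrt2/3<1$, these moments are bounded in $m$. Hölder's inequality applied to $\mathbb E[V_m\mathbf 1\{V_m\ge1/2\}]\ge1/2$ gives an absolute constant $c_1>0$ with $\Pr[V_m\ge1/2]\ge c_1$ for all $m$.

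**Amplification.** Let $j=\lceil\log_2(C_1\ln N)\rceil$ for a large constant $C_1$, and let $m\ge j$. Each factor $1/(2\sqrt U)$ is at least $1/2$. Hence $V_m(x)$ is at least $2^{-j}$ times the average of $b^j\ge C_1\ln N$ independent copies of $V_{m-j}$. By Chernoff's bound,
$$\Pr\big[V_m(x)<c_12^{-j}/4\big]\le e^{-c_1b^j/8}\le N^{-c_1C_1/8}.$$
Fubini's theorem and Markov's inequality now show that $V_m(x)\ge c/\ln N$ outside a set of measure $r/8$. This fails with probability at most $8N^{1-c_1C_1/8}\le\delta$.

**Conclusion.** Condition on such a tree. Divide $[0,1]$ into $\lceil2/r\rceil$ equal intervals, whose length lies between $r/4$ and $r/2$. By (14), the expected number of limits in each interval is at least $c\,2^{dm}r/\ln N$. By independence, a given interval contains no limit with probability at most $\exp(-c\,2^{dm}r/\ln N)$.

Choose the least $m\ge j$ with $2^{dm}\ge C_2(\ln N)^2/r$. For $C_2$ large, every interval contains a limit, except with probability $\delta$. The procedure takes at most $(J+1)2^{dm}=\tilde O(1/r)$ rounds.

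The last side of each descent contains its limit, has a mark as an endpoint, and has mean length at most $2^{-J}$. Except with probability $2^{dm+1-J}/r\le\delta$, every limit is thus within $r/2$ of a mark. Every point of $[0,1]$ is then within $r$ of a mark. ∎
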